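# The Graphoid Axioms Are Complete for Qualitative Conditional Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl and Paz conjectured that every graphoid is the independence structure of a strictly positive probability function. The conjecture is false, but we show that it becomes true when numbers are replaced by comparisons. Take finitely many logically independent variables, each with a finite set of at least two values. The graphoids on these variables are exactly the independence structures of the partial orderings of conditional events that satisfy Koopman's axioms. The ordering can even be chosen closed under *every* inference from at most two comparisons that is valid for strictly positive probability. Hence chains of such inferences, of any length and through arbitrary events, lead from independence judgements to exactly their graphoid consequences. The result fails if the ordering must be total, or if inferences may have seven premises. We also show that generalised conditional probability cannot generate all semi-graphoids, and cannot generate all graphoids if its product rule is a group operation.

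## 1 INTRODUCTION

The graphoid axioms were meant to express the qualitative content of probabilistic independence. The Completeness Conjecture of Pearl and Paz [Pearl, 88] made this precise in two parts: every semi-graphoid should come from a probability function, and every graphoid from a strictly positive one. Both parts are false. Probabilistic independence has no finite axiomatisation [Studený, 89, 92], and its implication problem is undecidable [Li, 23; Kühne and Yashfe, 22]. This leaves the question of which part of probability theory the axioms do describe.

Wilson [94] asked why probability obeys them. He gave sufficient conditions for a *Generalised Conditional Probability on Product Spaces* (GCPP) to generate a graphoid, and proposed building such measures from comparative judgements by inference rules. He left open which rules should be used, and asked for formalisms whose values are not totally ordered. Sufficient conditions have since been found for algebraic plausibility measures [Halpern, 01] and for semiring-valued relations [Hannula, 23]. These results show that the axioms are sound.

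We prove completeness. When all combinations of values are possible, every graphoid is generated by a partial ordering that satisfies the classical axioms for qualitative conditional probability [Koopman, 40]. This remains true if we add all rules with at most two premises that are valid for strictly positive probability.

The closest earlier result is that the semi-graphoid axioms yield all probabilistic consequences of two independence statements [Studený, 97]. That theorem concerns steps from independence statements to independence statements. Our derivations may pass through inequalities between arbitrary conditional events, and most of the work lies in controlling these intermediate steps. The idea of obtaining a non-numerical model by altering the ties of a numerical one is familiar from [Kraft et al., 59] and [Halpern, 99].

Section 2 recalls graphoids, and section 3 defines the orderings and states the theorem. Section 4 extends a graphoid from sets of variables to polynomials. This is used in section 5 to construct an ordering, which section 6 shows to be closed under the valid two-premise rules. Section 7 gives limits to the result, and section 8 lists some open questions.

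## 2 INDEPENDENCE STRUCTURES

An independence structure on a finite set $U$ is a set $I$ of triples $(X,Z,Y)$ of disjoint subsets of $U$. We read $I(X,Z,Y)$ as '$X$ is independent of $Y$ given $Z$', and write unions of disjoint sets by juxtaposition. $I$ is a *graphoid* if it has the following properties.

- *Trivial Independence:* $I(X,Z,\emptyset)$.
- *Symmetry:* $I(X,Z,Y)$ implies $I(Y,Z,X)$.
- *Decomposition:* $I(X,Z,YW)$ implies $I(X,Z,Y)$.
- *Weak Union:* $I(X,Z,YW)$ implies $I(X,ZY,W)$.
- *Contraction:* $I(X,ZY,W)$ and $I(X,Z,Y)$ imply $I(X,Z,YW)$.
- *Intersection:* $I(X,ZY,W)$ and $I(X,ZW,Y)$ imply $I(X,Z,YW)$.

It is a *semi-graphoid* if it has the first five. Symmetry will often be used without comment.

### Proposition 1

Suppose a semi-graphoid satisfies $I(D_1D_2,Z,D_3D_4)$, $I(D_1,Z,D_2)$ and $I(D_3,Z,D_4)$. Then $I(S,Z,T)$ whenever $S$ is the union of some of the $D_j$ and $T$ is the union of the others.

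*Proof.* Weak Union gives $I(D_1,ZD_2,D_3D_4)$, and Contraction then gives $I(D_1,Z,D_2D_3D_4)$. In the same way, each $D_j$ is independent of the other three given $Z$. Now build $S$ one part at a time. If $S'$ has been built and $D_j$ is the next part, Weak Union and Decomposition give $I(T,ZS',D_j)$. Contraction therefore takes us from $I(T,Z,S')$ to $I(T,Z,S'D_j)$. ∎

## 3 QUALITATIVE CONDITIONAL PROBABILITY

### 3.1 THE BASIC DEFINITIONS

Each variable $V\in U$ has a finite set $\underline V$ of at least two values. Put $\underline X=\prod_{V\in X}\underline V$ and $\Omega=\underline U$. Except in Proposition 8(i), all elements of $\Omega$ are regarded as possible. A value $x\in\underline X$ also denotes the event that $X$ takes this value.

A *conditional event* is a pair $A|H$ with $A\subseteq H\subseteq\Omega$ and $H\ne\emptyset$. For general $A$, the notation means $(A\cap H)|H$. A *comparison* is an expression $A|H\preceq B|K$. A strictly positive probability function $P$ satisfies it if $P(A|H)\le P(B|K)$.

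An inference from some comparisons to another is *valid* if every strictly positive $P$ on $\Omega$ that satisfies the premises satisfies the conclusion. A relation $\preceq$ on conditional events is *$k$-closed* if it contains the conclusion of every valid inference from at most $k$ of its members. We write $\approx$ when both $\preceq$ and $\succeq$ hold.

### 3.2 KOOPMAN ORDERINGS

A *chain* is a triple of events $\emptyset\neq A\subseteq B\subseteq C$. Its *factors* are $A|B$ and $B|C$, and its *product* is $A|C$. We call $\preceq$ a *Koopman ordering* if it satisfies the axioms of [Koopman, 40], which in this notation are as follows.

**(K1)** $\preceq$ is reflexive and transitive.

**(K2)** $A|H\preceq K|K$ always holds, and $K|K\preceq A|H$ holds only if $H\subseteq A$.

**(K3)** If $A|H\preceq B|K$ then $(K\setminus B)|K\preceq(H\setminus A)|H$.

**(K4)** Let one chain have factors $\phi_1,\phi_2$ and product $\phi$, and another have factors $\psi_1,\psi_2$ and product $\psi$, with the factors of each listed in either order. If $\phi_1\preceq\psi_1$ and $\phi_2\preceq\psi_2$, then $\phi\preceq\psi$.

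**(K5)** In the same situation, if $\phi\preceq\psi$ and $\psi_1\preceq\phi_1$, then $\phi_2\preceq\psi_2$.

**(K6)** If $H\cap H'=\emptyset$, $A|H\preceq\psi$ and $A|H'\preceq\psi$, then $A|(H\cup H')\preceq\psi$.

**(K7)** Let $A_1,\dots,A_n$ partition $H$ and $B_1,\dots,B_n$ partition $K$. If $A_1|H\preceq\dots\preceq A_n|H$ and $B_1|K\preceq\dots\preceq B_n|K$, then $A_1|H\preceq B_n|K$.

As in Koopman's system, two conditional events need not be comparable. Apart from (K7) and the second half of (K2), these axioms are valid inferences with at most two premises. We call these inferences the *basic rules*.

### 3.3 INDEPENDENCE STRUCTURES OF ORDERINGS

Following [Wilson, 94], let $I_\preceq(X,Z,Y)$ hold if $x|yz\approx x|z$ for all $x\in\underline X$, $y\in\underline Y$ and $z\in\underline Z$. The next result is essentially his.

### Proposition 2

If $\preceq$ is closed under the basic rules, then $I_\preceq$ is a graphoid.

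*Proof.* Trivial Independence and Contraction follow from (K1). For Symmetry, the chains $xyz\subseteq yz\subseteq z$ and $xyz\subseteq xz\subseteq z$ have the same product. So (K5), used in both directions, turns $x|yz\approx x|z$ into $y|z\approx y|xz$.

Applying (K6) to $A$ and, through (K3), to its complement gives *conditional coherence*: if $A|H_j\approx\psi$ for disjoint events $H_j$, then $A|\bigcup_jH_j\approx\psi$. Hence if $x|ywz\approx x|z$ for all $w$, then $x|yz\approx x|z\approx x|ywz$. This gives Decomposition and Weak Union.

The premises of Intersection give
$$x|ywz\approx x|yz\approx x|yw'z\approx x|w'z\approx x|y'w'z$$
for all $y,y',w,w'$. By conditional coherence these are all equivalent to $x|z$. ∎

### Theorem

Let $U$ be a finite set of variables, each with a finite set of at least two values, and let $\Omega=\underline U$. For an independence structure $I$ on $U$, the following are equivalent.

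(i) $I$ is a graphoid.

(ii) $I=I_\preceq$ for some Koopman ordering $\preceq$ of the conditional events of $\Omega$.

(iii) $I=I_\preceq$ for some 2-closed Koopman ordering $\preceq$ of the conditional events of $\Omega$.

Clearly (iii) implies (ii), and Proposition 2 shows that (ii) implies (i). Sections 4–6 prove that (i) implies (iii). We first record two consequences.

### Corollary 1

Take any collection of valid inferences with at most two premises that includes the basic rules. Read each triple in a set $\Sigma$ as the corresponding family of comparisons. Then the independence statements derivable from $\Sigma$ form the smallest graphoid containing $\Sigma$. This remains true if (K7) is added.

*Proof.* They form a graphoid by Proposition 2. Conversely, every derivable comparison belongs to the ordering that (iii) provides for the smallest graphoid containing $\Sigma$. ∎

### Corollary 2

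Every graphoid is generated by a non-zero, conditional-coherent GCPP $\rho$ with a product rule
$$\rho(xy|z)=\rho(x|yz)\diamond\rho(y|z),$$
where $\diamond$ is a commutative and cancellative partial operation.

*Proof.* Take the ordering in (ii). Let $\rho(x|y)$ be the $\approx$-class of $x|y$, and let $0$ be the class of $\emptyset|\Omega$. By (K2) and (K3), $\rho$ is never $0$. Let $\diamond$ send the classes of the two factors of any chain, in either order, to the class of its product. This is well defined by (K4) and cancellative by (K5). Conditional coherence was shown above. ∎

Thus the sufficient conditions in Propositions 2 and 3 of [Wilson, 94] account for every graphoid.

### Example

Suppose that $X$ is judged independent of $VY$ and also of $VW$, where $V,Y,W$ are single variables. For distinct values $v,v'$ of $V$, the basic rules show that $X$ is independent of the event $vy\cup v'w$. This event involves all three variables, although $X$ need not be independent of $VYW$. It can then be conditioned on, complemented, and combined with other such events. The theorem says that no such detour produces a non-graphoid consequence about variables.

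## 4 EXTENDING A GRAPHOID TO POLYNOMIALS

From now until the end of section 6, fix a graphoid $I$.

### 4.1 FORMS

Introduce a separate indeterminate $s_v$ for each value $v$ of each variable. For $x\in\underline X$, let $s_x$ be the product of the indeterminates of its components. Let $F_X$ be the real span of these products, with $F_\emptyset=\mathbb R$. An event $A$ is represented by
$$[A]=\sum_{u\in A}s_u\in F_U .$$

A *form* with *scope* $X$ is a non-zero element of $F_X$. Equivalently, it is a non-zero polynomial that is homogeneous of degree one in the indeterminates of each $V\in X$ and involves no others. Degrees add under multiplication, so the factors in any factorisation of a form are forms whose scopes partition its scope. We use unique factorisation freely, and write $f\propto g$ for equality up to a non-zero scalar.

Given a partition $X=X_1X_2$, the coefficients of $f\in F_X$ make up an $\underline{X_1}\times\underline{X_2}$ matrix. This has rank one exactly when $f$ is a product of forms with scopes $X_1$ and $X_2$. A sum $f_1g_1+f_2g_2$ of two such products has rank two unless $f_1\propto f_2$ or $g_1\propto g_2$.

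### 4.2 INDEPENDENCE OF FORMS

For each variable $V$, change coordinates by replacing one of its indeterminates by $\sigma_V=\sum_{v\in\underline V}s_v$. *Monomials* will always be taken in these new coordinates. The *type* of a monomial in $F_X$ is the set of $V\in X$ at which its factor is not $\sigma_V$. The types of a form are the types of the monomials occurring in it.

If $f$ and $g$ have disjoint scopes, the types of $fg$ are the unions of a type of $f$ with a type of $g$. The same holds for types that are maximal under inclusion. The form $\sigma_X=\prod_{V\in X}\sigma_V$ has only the type $\emptyset$. Since each variable has at least two values, $s_x$ has the single maximal type $X$.

### Definition

For forms $f,g,e$ with disjoint scopes, write $f\perp g\mid e$ if $I(S,R,T)$ holds for all maximal types $S$ of $f$, $T$ of $g$ and $R$ of $e$.

By Decomposition, it makes no difference if $S$ and $T$ range over all types. The type $R$ must remain maximal.

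### Proposition 3

The relation $\perp$ is symmetric in $f$ and $g$, and satisfies the following.

(i) If $f\perp gh\mid e$, then $f\perp g\mid e$ and $f\perp g\mid he$.

(ii) If $f\perp g\mid he$ and $f\perp h\mid e$, then $f\perp gh\mid e$.

(iii) If $f\perp g\mid he$ and $f\perp h\mid ge$, then $f\perp gh\mid e$.

(iv) If $f\perp g\mid e$ and $f\perp g'\mid e$, where $g$ and $g'$ have the same scope, then $f\perp h\mid e$ for every non-zero linear combination $h$ of $g$ and $g'$.

*Proof.* For symmetry and (i)–(iii), choose a maximal type of each form and apply the corresponding graphoid property. For (iv), every type of $h$ is a type of $g$ or of $g'$. ∎

## 5 CONSTRUCTING THE ORDERING

### 5.1 A GENERIC PRODUCT MEASURE

Fix a point $\theta$ that assigns positive, algebraically independent real numbers to the indeterminates $s_v$. Call a polynomial, linear map or subspace *rational* if it is defined over $\mathbb Q$. A rational polynomial that vanishes at $\theta$ is identically zero.

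Any weight function $P:\Omega\to\mathbb R$ defines a linear functional on $F_U$ by $P(s_u)=P(u)$, so that $P([A])=P(A)$. Let $\mu$ be the positive weight function with $\mu(f)=f(\theta)$. It is a product measure. We need not normalise weight functions, since comparisons are unaffected by scaling.

A *pencil* is the span of two coprime rational forms $a,a'$ with the same non-empty scope. Up to a scalar, it contains exactly one form that vanishes at $\theta$, its *null form*
$$\hat a=a'(\theta)\,a-a(\theta)\,a' .$$

### Proposition 4

Let $a,a'$ be as above, with scope $X$.

(i) Let $\ell$ be a rational linear map from $F_X$ to polynomials of degree less than $|X|$. If $\ell(\hat a)$ vanishes at $\theta$, then $\ell(a)=\ell(a')=0$.

(ii) The pencil is the smallest rational subspace containing $\hat a$. Every type of a form in the pencil is a type of $\hat a$.

(iii) For each $V\in X$, there is $v\in\underline V$ such that $\partial\hat a/\partial s_v$ is non-zero at $\theta$.

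(iv) $\hat a$ is irreducible.

*Proof.* (i) The rational polynomial $a'\ell(a)-a\ell(a')$ vanishes at $\theta$, so it is zero. By coprimality, $a$ divides $\ell(a)$, which has smaller degree. Hence $\ell(a)=0$, and then $\ell(a')=0$.

(ii) Apply (i) to rational linear functionals, and in particular to the coefficient of a monomial.

(iii) Otherwise (i) gives $\partial a/\partial s_v=0$ for all $v\in\underline V$, although $V$ is in the scope of $a$.

(iv) Suppose $\hat a$ has rank one for a partition of $X$ into two non-empty sets. The number $\tau=a'(\theta)/a(\theta)$ is transcendental, because $a'/a$ is not constant. The $2\times2$ minors of $\tau a-a'$ vanish, so they vanish identically as polynomials in $\tau$. Thus $a$, $a'$ and $a+a'$ all have rank one. Then $a$ and $a'$ have a common non-constant factor, a contradiction. ∎

### 5.2 TIES

A positive weight function $P$ satisfies $A|H\preceq B|K$ exactly when
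$$q(P)=P(B)P(H)-P(A)P(K)\ge0 .$$
Call the comparison *strict* if $q(\mu)>0$, *trivial* if $q$ is identically zero, and a *tie* if it is non-trivial and $q(\mu)=0$.

### Proposition 5

For every tie there are pencils $\langle a,a'\rangle$ and $\langle g,g'\rangle$ and a rational form $e$, whose three scopes partition $U$, such that
$$q(P)=-\det\begin{pmatrix}P(age)&P(ag'e)\\ P(a'ge)&P(a'g'e)\end{pmatrix}. \tag{1}$$
The differential of $q$ at $\mu$ is a non-zero multiple of $P\mapsto P(t)$, where
$$t=\hat a\,\hat g\,e .$$
Any non-zero multiple of $t$ determines the unordered pair of pencils, and determines $e$ and $q$ up to scalars.

*Proof.* Since $q(\mu)=0$, we have $[B][H]=[A][K]$. If $A$ or $B$ were empty, both would be, and the comparison would be trivial. So we may write $[A]/[H]=a/a'$ in lowest terms. Then
$$[A]=ah,\quad [H]=a'h,\quad [B]=ah',\quad [K]=a'h'$$
for rational forms $h,h'$. Write $h=ge$ and $h'=g'e$ with $g,g'$ coprime. This gives (1). If $a$ or $g$ had empty scope, the determinant would vanish identically, so both pairs span pencils.

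Differentiating (1) at $\mu$ gives $P\mapsto-e(\theta)P(\hat a\hat g e)$. As $e(\theta)\neq0$, the forms $\hat a$ and $\hat g$ are precisely the irreducible factors of $t$ that vanish at $\theta$. They determine the pencils by Proposition 4(ii). Changing bases in the pencils, exchanging them, or rescaling $e$ only rescales (1). ∎

### Definition

A tie is *licensed* if $\hat a\perp\hat g\mid e$. Let $\preceq$ consist of the strict comparisons, the trivial comparisons and the licensed ties.

The reverse of a licensed tie is licensed. So $\preceq$ agrees with $\mu$, except that the two sides of an unlicensed tie are left incomparable.

### Proposition 6

$I_\preceq=I$. Moreover, $\preceq$ satisfies (K7) and the second half of (K2).

*Proof.* If $X$ or $Y$ is empty, the comparisons between $x|yz$ and $x|z$ are trivial, and $I(X,Z,Y)$ holds. Otherwise they are ties, with pencils $\langle s_x,\sigma_X\rangle$ and $\langle s_y,\sigma_Y\rangle$ and with $e=s_z\sigma_{U\setminus XYZ}$. The only maximal types of $\hat a$, $\hat g$ and $e$ are $X$, $Y$ and $Z$ respectively. These ties are therefore licensed exactly when $I(X,Z,Y)$.

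If $K|K\preceq A|H$, then $\mu(A|H)=1$, so $H\subseteq A$.

The hypotheses of (K7) give $\mu(A_1|H)\le1/n\le\mu(B_n|K)$. For $n=1$ the conclusion is a trivial comparison. For $n\ge2$ it is strict, since $\mu(A_1|H)=1/n$ would give the impossible identity $n[A_1]=[H]$. ∎

## 6 CLOSURE UNDER VALID INFERENCES

The basic rules are valid and have at most two premises. The theorem therefore follows from Proposition 6 and the next result.

### Proposition 7

The relation $\preceq$ is 2-closed.

The proof occupies the rest of this section.

### 6.1 REDUCTION TO A LINEAR RELATION

Consider a valid inference with at most two premises, all in $\preceq$. Use the indices 1 and 2 for the premises, and 3 for the conclusion. Since $\mu$ satisfies the premises, $q_3(\mu)\ge0$. We may assume that the conclusion is a tie, and must show that it is licensed.

Strict and trivial premises hold throughout a neighbourhood of $\mu$, so discard them. The remaining premises are licensed ties, and validity gives:

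$(*)$ $q_3(P)\ge0$ for all $P$ near $\mu$ at which the $q_i$ of the remaining premises vanish.

If two premises remain and $t_1\propto t_2$, then $q_1\propto q_2$, and we can discard one without affecting $(*)$. The remaining differentials are then linearly independent. By $(*)$, $\mu$ is a constrained local minimum of $q_3$. The Lagrange multiplier theorem shows that $t_3$ lies in the span of the remaining $t_i$.

Since $t_3\neq0$, at least one premise remains. If $t_3$ is proportional to one of the remaining $t_i$, the conclusion is licensed by Proposition 5. So we may assume that
$$t_3=\lambda_1t_1+\lambda_2t_2,\qquad \lambda_1\lambda_2\neq0, \tag{2}$$
where $t_i=\hat a_i\hat g_ie_i$, and ties 1 and 2 are licensed. Let $X_i,Y_i,Z_i$ be the scopes of $\hat a_i,\hat g_i,e_i$. Within each tie we are free to exchange the names of the two pencils.

### 6.2 TIES WITH A COMMON PENCIL

Suppose that two of the three ties share a pencil. By (2), its null form divides all three $t_i$, so all three ties share it. We may thus take $a_i=a$ and $a_i'=a'$ for each $i$. After adjusting the non-zero constants $\lambda_i$, we have
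$$\hat g_3e_3=\lambda_1\hat g_1e_1+\lambda_2\hat g_2e_2. \tag{3}$$
Let $L_i$ be the rational subspace $\langle g_ie_i,\,g_i'e_i\rangle$.

**Case 1: $L_1\cap L_2\ne\{0\}$.** Then $k_1e_1=k_2e_2$ for some forms $k_i\in\langle g_i,g_i'\rangle$. Write $e_1=r_1e$ and $e_2=r_2e$ with $r_1,r_2$ coprime. Then $r_2$ divides $k_1$, and $r_1$ divides $k_2$.

The premises are licensed, so Proposition 4(ii) gives $\hat a\perp k_i\mid r_ie$ for $i=1,2$. By Proposition 3(i),
$$\hat a\perp r_2\mid r_1e\qquad\text{and}\qquad \hat a\perp r_1\mid r_2e .$$
Proposition 3(iii) gives $\hat a\perp r_1r_2\mid e$, and hence $\hat a\perp r_i\mid e$. Combining this with $\hat a\perp\hat g_i\mid r_ie$, Proposition 3(ii) gives $\hat a\perp\hat g_ir_i\mid e$.

Put $f=\lambda_1\hat g_1r_1+\lambda_2\hat g_2r_2$. Then $fe=\hat g_3e_3$ by (3), and $\hat a\perp f\mid e$ by Proposition 3(iv). The irreducible form $\hat g_3$ does not divide $e$, because $e(\theta)\ne0$. So $f=\hat g_3r_3$ and $e_3=r_3e$ for some form $r_3$. Proposition 3(i) now gives $\hat a\perp\hat g_3\mid e_3$, as required.

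**Case 2: $L_1\cap L_2=\{0\}$.** We show that this contradicts $(*)$.

By (3) and Proposition 4(ii), $L_3\subseteq L_1\oplus L_2$. Write $g_3e_3=h_1+h_2$ and $g_3'e_3=h_1'+h_2'$, with $h_i,h_i'\in L_i$ rational. Comparing components in (3) gives
$$g_3'(\theta)h_i-g_3(\theta)h_i'=\lambda_i\hat g_ie_i\qquad(i=1,2).$$
The right side vanishes at $\theta$, so $g_3'h_i=g_3h_i'$ identically. By coprimality, $h_i=g_3d_i$ and $h_i'=g_3'd_i$ for some rational polynomial $d_i$. Hence $\hat g_3d_i=\lambda_i\hat g_ie_i$.

It follows that the second pencils of the three ties also coincide, that $d_i\propto e_i$, and that $e_3=d_1+d_2$. The forms $d_1,d_2$ are linearly independent, since $L_1\neq L_2$.

Let $N_i(P)$ be the $2\times2$ matrix with entries $P(\alpha\gamma d_i)$, for $\alpha\in\{a,a'\}$ and $\gamma\in\{g_3,g_3'\}$. Then
$$q_1\propto\det N_1,\qquad q_2\propto\det N_2,\qquad q_3\propto\det(N_1+N_2).$$
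The eight forms $\alpha\gamma d_i$ are linearly independent, being products of independent pairs with disjoint scopes. So the entries of $N_1$ and $N_2$ can be varied freely by varying $P$ near $\mu$.

At $\mu$ we have $N_i=d_i(\theta)\,\xi\eta^{\mathsf T}$, for the non-zero column vectors $\xi=(a(\theta),a'(\theta))$ and $\eta=(g_3(\theta),g_3'(\theta))$. Keep $N_1$ fixed, and change $N_2$ to $d_2(\theta)\,\xi'\eta'^{\mathsf T}$ with $\xi',\eta'$ near $\xi,\eta$. Then $q_1=q_2=0$, while
$$\det(N_1+N_2)=d_1(\theta)d_2(\theta)\det(\xi,\xi')\det(\eta,\eta')$$
takes both signs arbitrarily near $\mu$. This contradicts $(*)$.

### 6.3 TIES WITH NO COMMON PENCIL

Now suppose that the six pencils are distinct, so that no two of their null forms are proportional.

**Step 1: the forms $e_i$ are proportional.** Suppose $V\in Z_2\setminus Z_1$, and name the pencils so that $V\in X_1$. By Proposition 4(iii), choose $v\in\underline V$ such that $\partial=\partial/\partial s_v$ satisfies $(\partial\hat a_1)(\theta)\neq0$. The linear operator $f\mapsto e_2\,\partial f-f\,\partial e_2$ annihilates $t_2$. Applying it to (2) gives
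$$e_2\,\partial t_3-t_3\,\partial e_2=\lambda_1\,\hat g_1\,e_1\,(e_2\,\partial\hat a_1-\hat a_1\,\partial e_2).$$
At least one of $\hat a_3,\hat g_3$ does not involve $V$, and so divides the left side. This factor is irreducible and vanishes at $\theta$. On the right, neither $e_1$ nor the bracket vanishes at $\theta$. The factor must therefore be proportional to $\hat g_1$, a contradiction.

Thus $Z_2\subseteq Z_1$. The argument applies to any ordering of the three indices, so $Z_1=Z_2=Z_3$.

Each $t_i$ has rank one for the partition of $U$ into $Z_1$ and its complement. Since $\hat a_1\hat g_1\not\propto\hat a_2\hat g_2$, equation (2) forces $e_1\propto e_2$, and then $e_3\propto e_1$. Call this common form $e$. Cancelling it and adjusting the constants, we obtain
$$\hat a_3\hat g_3=\lambda_1\hat a_1\hat g_1+\lambda_2\hat a_2\hat g_2. \tag{4}$$

Call the following four sets *cells*:
$$C_1=X_1\cap X_2,\quad C_2=X_1\cap Y_2,\quad C_3=Y_1\cap X_2,\quad C_4=Y_1\cap Y_2 .$$

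**Step 2: each cell lies within $X_3$ or within $Y_3$.** Suppose that $V\in X_3$ and $W\in Y_3$ belong to the same cell. By Proposition 4(iii), there are $v\in\underline V$ and $w\in\underline W$ such that $\partial^2(\hat a_3\hat g_3)/\partial s_v\partial s_w$ is non-zero at $\theta$. But each term on the right of (4) has a factor that vanishes at $\theta$ and involves neither $V$ nor $W$. The same derivative of the right side is therefore zero at $\theta$, a contradiction.

**Step 3: the two premises have the same types on each cell.** We claim that if $S$ is a type of $\hat a_1$, then $S\cap C_1$ is contained in a type of $\hat a_2$. We may assume that $C_1\ne\emptyset$ and, by Step 2, that $C_1\subseteq X_3$.

Let $m$ be a monomial with scope $C_1$ that divides no monomial of $\hat a_2$. Let $\ell$ extract the coefficient of $m$, as a polynomial in the indeterminates of the variables outside $C_1$. Applying $\ell$ to (4) gives
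$$\ell(\hat a_3)\,\hat g_3=\lambda_1\,\ell(\hat a_1)\,\hat g_1 .$$
Since $\hat g_3$ and $\hat g_1$ are irreducible and not proportional, $\hat g_3$ divides $\ell(\hat a_1)$. So $\ell(\hat a_1)$ vanishes at $\theta$, and Proposition 4(i) shows that $\ell(\hat a_1)=0$. Hence $m$ divides no monomial of $\hat a_1$, which proves the claim.

The same argument applies to every cell and the two null forms of the premises whose scopes define it. It also applies with the premises exchanged.

**Step 4: the conclusion is licensed.** Let $S$ be a type of $\hat a_3$, let $T$ be a type of $\hat g_3$, and let $R$ be a maximal type of $e$. By (4), $ST$ is a type of $\hat a_1\hat g_1$ or of $\hat a_2\hat g_2$. By symmetry, assume the former.

Put $D_j=ST\cap C_j$. Then $D_1D_2$ is a type of $\hat a_1$ and $D_3D_4$ is a type of $\hat g_1$. Since the first premise is licensed,
$$I(D_1D_2,R,D_3D_4).$$
By Step 3, each of $D_1,D_3$ is contained in a type of $\hat a_2$, and each of $D_2,D_4$ in a type of $\hat g_2$. Since the second premise is licensed, Decomposition gives
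$$I(D_1,R,D_2)\qquad\text{and}\qquad I(D_3,R,D_4).$$
By Step 2, $S$ is the union of some of the $D_j$ and $T$ is the union of the others. Proposition 1 gives $I(S,R,T)$. Therefore $\hat a_3\perp\hat g_3\mid e$.

This completes the proofs of Proposition 7 and of the theorem. ∎

## 7 THE LIMITS OF COMPLETENESS

Four natural strengthenings of these results are false. Parts (ii) and (iii) below adapt rules from [Studený, 92] and [Studený, 89]. Part (iv) uses a cancellation argument in the spirit of [Malcev, 37].

We need only the following facts about a general GCPP $\rho$. It assigns values $\rho(x|y)$ in a set with a distinguished element $0$. We have $\rho(x)=0$ exactly when $\rho(xy)=0$ for all $y\in\underline Y$. Finally, $I_\rho(X,Z,Y)$ means that $\rho(x|yz)=\rho(x|z)$ whenever $\rho(yz)\neq0$.

### Proposition 8

(i) Some semi-graphoid on four variables is not $I_\rho$ for any GCPP $\rho$, even if impossible combinations of values are allowed.

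(ii) Some graphoid on four variables is not $I_\preceq$ for any total Koopman ordering.

(iii) Some graphoid on four variables is not $I_\preceq$ for any 7-closed relation.

(iv) Some graphoid on eight variables is not $I_\rho$ for any non-zero GCPP that takes values in a group and satisfies $\rho(xy)=\rho(x|y)\rho(y)$.

*Proof.* Write $\langle V,W|Z\rangle$ for the triple $(\{V\},Z,\{W\})$. Each example consists of a list of such triples, their mirror images, and all triples with an empty first or last set. The first four graphoid properties then hold automatically.

A non-trivial instance of Contraction or Intersection needs two triples that pair the same variable with different partners. For Contraction, their conditioning sets have different sizes. For Intersection, the two triples involve the same variables, and their conditioning sets differ by the exchange of one variable.

In (i)–(iii) the variables are $0,1,2,3$, and $v_i$ denotes a value of variable $i$.

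(i) List $\langle0,3|1\rangle$, $\langle0,2|1\rangle$, $\langle0,1|2\rangle$, $\langle0,3|2\rangle$ and $\langle0,2|3\rangle$. All conditioning sets have the same size, so this gives a semi-graphoid. Suppose $I_\rho$ contains it. If $\rho(v_1v_3)\neq0$, choose $v_2$ with $\rho(v_1v_2v_3)\ne0$. Then
$$\rho(v_0|v_1v_3)=\rho(v_0|v_1)=\rho(v_0|v_1v_2)=\rho(v_0|v_2)=\rho(v_0|v_2v_3)=\rho(v_0|v_3).$$
So $I_\rho$ contains the unlisted triple $\langle0,1|3\rangle$.

(ii) List $\langle0,1|2\rangle$, $\langle0,2|3\rangle$ and $\langle0,3|1\rangle$. The conditioning sets have the same size, and no two triples involve the same variables, so this gives a graphoid. Suppose a total Koopman ordering satisfies these triples.

Fix $v_0$. Let $\psi$ be greatest among the conditional events $v_0|v_i$, over $i=1,2,3$ and all values $v_i$. By cyclic symmetry, assume $\psi=v_0|v_1$. Then $v_0|v_1v_2\approx v_0|v_2\preceq\psi$ for every $v_2$.

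Fix $v_2$, and put $H=v_1v_2$ and $H'=v_1\setminus H$. By (K6), $v_0|H'\preceq v_0|v_1$. Applying (K5), (K3) and (K5) in turn gives
$$H'|v_0v_1\preceq H'|v_1,\qquad H|v_1\preceq H|v_0v_1,\qquad v_0|v_1\preceq v_0|H .$$
Thus $v_0|v_2\approx\psi$ for every $v_2$. Continuing round the cycle gives the same for every $v_3$, and then for every $v_1$. Conditional coherence now yields the unlisted triple $\langle0,1|\emptyset\rangle$.

(iii) For a positive $P$ and fixed $v_0,\dots,v_3$, put $r(ij|Z)=P(v_i|v_jz)/P(v_i|z)$, where $z$ consists of the fixed values of $Z$. Then
$$r(01|23)\,r(23|0)\,r(23|1)\,r(01|\emptyset)=r(23|01)\,r(01|2)\,r(01|3)\,r(23|\emptyset),$$
since both sides equal
$$\frac{P(v_0v_1v_2v_3)\,P(v_0v_1)\,P(v_2v_3)}{P(v_0v_2)\,P(v_0v_3)\,P(v_1v_2)\,P(v_1v_3)} .$$
List the triples corresponding to seven of the eight ratios. Each variable has only one partner, so this gives a graphoid. By the identity, each of the two comparisons expressing that the eighth ratio is $1$ follows validly from seven comparisons, one for each listed triple. A 7-closed relation that satisfies the list must therefore satisfy the eighth triple.

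(iv) Take variables $V_1,\dots,V_4,W_1,\dots,W_4$. Whenever $\{i,j,k,l\}=\{1,2,3,4\}$, put $Z_{ij}=\{V_k,V_l,W_i,W_j\}$. List the 24 triples $\langle V_i,W_k|Z_{ij}\rangle$, except for $\langle V_1,W_3|Z_{12}\rangle$. The conditioning sets have the same size, and distinct ones have a symmetric difference of size at least four. So this gives a graphoid.

Suppose $I_\rho$ contains it, and fix values $v_i,w_i$ of all the variables. For $k\neq i$, let $M_{ki}$ be $\rho$ of the joint value of all variables except $W_k$ and $V_i$. By the product rule,
$$d^k_{ij}:=M_{ki}M_{kj}^{-1}=\rho(v_j|w_lz_{ij})\,\rho(v_i|w_lz_{ij})^{-1}.$$
The listed triples give $d^k_{ij}=d^l_{ij}$ whenever $\{i,j\}\ne\{1,2\}$. Also $d^k_{ij}d^k_{jl}=d^k_{il}$ and $d^k_{ij}d^k_{ji}=1$, by definition. Hence
$$d^3_{12}=d^3_{14}d^3_{42}=d^2_{14}d^1_{42}=d^2_{13}d^2_{34}d^1_{43}d^1_{32}=d^2_{13}d^1_{32}=d^4_{13}d^4_{32}=d^4_{12}.$$
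Together with the three listed triples conditioned on $Z_{12}$, this gives $\rho(v_1|w_3z_{12})=\rho(v_1|z_{12})$. The values were arbitrary, so $I_\rho$ contains the omitted triple. ∎

## 8 DISCUSSION

For logically independent variables, the graphoid axioms describe exactly what can be learned about independence, from independence, by combining comparisons of conditional probabilities two at a time. This settles the choice of rules in Wilson's construction when the inputs are independence judgements and the rules are valid with at most two premises. Koopman's basic rules give every graphoid consequence, and no further rule of this kind gives another independence statement.

Our orderings express a failure of independence by leaving two conditional events incomparable. Proposition 8(ii) shows that some incomparability is unavoidable in general. So values that are not totally ordered, which Wilson suggested as desirable, are necessary for completeness. Proposition 8(iv) shows that the partial product of Corollary 2 cannot always be embedded in a group, even a non-commutative one.

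Several questions remain open. The least $k$ for which valid $k$-premise inferences can yield a non-graphoid consequence lies between three and seven, and we have not determined it. We also do not know which graphoids are generated by total Koopman orderings, or which semi-graphoids are generated when some combinations of values are impossible.

### References

Cox, R. T., 46, Probability, frequency and reasonable expectation, *American Journal of Physics* 14, 1–13.

Halpern, J. Y., 99, A counterexample to theorems of Cox and Fine, *Journal of Artificial Intelligence Research* 10, 67–85.

Halpern, J. Y., 01, Conditional plausibility measures and Bayesian networks, *Journal of Artificial Intelligence Research* 14, 359–389.

Hannula, M., 23, Conditional independence on semiring relations, arXiv:2310.01910.

Koopman, B. O., 40, The axioms and algebra of intuitive probability, *Annals of Mathematics* 41, 269–292.

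Kraft, C. H., Pratt, J. W., and Seidenberg, A., 59, Intuitive probability on finite sets, *Annals of Mathematical Statistics* 30, 408–419.

Kühne, L., and Yashfe, G., 22, On entropic and almost multilinear representability of matroids, arXiv:2206.03465.

Li, C. T., 23, Undecidability of network coding, conditional information inequalities, and conditional independence implication, *IEEE Transactions on Information Theory* 69.

Malcev, A., 37, On the immersion of an algebraic ring into a field, *Mathematische Annalen* 113, 686–691.

Pearl, J., 88, *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*, Morgan Kaufmann.

Studený, M., 89, Multiinformation and the problem of characterization of conditional independence relations, *Problems of Control and Information Theory* 18, 3–16.

Studený, M., 92, Conditional independence relations have no finite complete characterization, *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, vol. B, Kluwer, 377–396.

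Studený, M., 97, Semigraphoids and structures of probabilistic conditional independence, *Annals of Mathematics and Artificial Intelligence* 21, 71–98.

Wilson, N., 94, Generating graphoids from generalised conditional probability, *Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence*; arXiv:1302.6852.
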